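# Sparsity of Variational Bayesian Latent Dirichlet Allocation: Monotonicity along Rays and Its Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

*Variational Bayesian* (VB) learning of *latent Dirichlet allocation* (LDA) can prune redundant topics. Nakajima et al. (2014) described this effect by thresholds in the Dirichlet hyperparameter $\alpha$, with a gap between the sparse and the dense range. We determine how far such a description can be sharpened for general true distributions. We study global minimizers of the free energy as the document length grows and all other dimensions stay fixed.

For every true distribution, VB keeps the smallest possible number of topics at $(\alpha,\eta)=(\frac12,\frac12)$, and the number kept cannot decrease along a ray from this point. Our main result is the converse: on any finite set of hyperparameters, *every* pattern of surplus topics that obeys these two rules occurs for some true distribution. In particular, no single threshold in $\alpha$ exists in general. We also show that VB is asymptotically at least as sparse as MAP when $\alpha=\eta>1$, whereas for all other $\alpha,\eta>1$ either method can be the sparser one.

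## 1 Introduction

LDA [2] represents each document as a mixture of topics. It has a Dirichlet prior with parameter $\alpha$ on the mixing weights and one with parameter $\eta$ on the topics. When the model has too many topics, VB may leave some of them unused, and one would like to know for which $(\alpha,\eta)$ this happens. For mixture models the answer is a threshold in the Dirichlet parameter, both for the exact posterior [11] and for VB [13, 14, 17].

Nakajima, Sato, Sugiyama, Watanabe and Kobayashi [9] gave an answer of the same form for LDA. Their Corollary 1 states that, for long documents, the solution is sparse below one value of $\alpha$ and dense above another. The two values generally differ when $\eta>\frac12$. Comparing them with the values for MAP, the authors concluded that VB tends to be the less sparse method. The natural improvement would be to close the gap and obtain an exact threshold for each true distribution.

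In this paper, we show that this is impossible and find the statement that replaces it. All results concern global minimizers, with documents of a common length $N\to\infty$ and all other dimensions fixed.

- For every true distribution, the effective number of VB topics is minimal at $(\frac12,\frac12)$ and nondecreasing along each ray from that point (Theorem 1).
- On finite sets of hyperparameters, nothing else constrains the number of surplus topics (Theorem 2).
- For any fixed $\eta>\frac12$, VB can alternate arbitrarily often between keeping the minimum and keeping all topics as $\alpha$ increases. This happens for every true distribution with a suitable zero pattern (Theorem 3).
- For $\alpha,\eta>1$, VB and MAP are ordered in the same way for all true distributions exactly when $\alpha=\eta$, and then VB is at least as sparse (Corollary 2).

To our knowledge, [9] is the closest earlier work. Later theory for LDA treats risk bounds for VB [10], the exact Bayes free energy [4], and the mean-field approximation error for known topics [16]. An instability of mean-field inference in a high-dimensional topic model was found in [3]. These works do not describe how the number of retained topics varies with the prior.

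## 2 Formulation

In this section, we define the model, the four learning methods of [9], and the number of retained topics.

### 2.1 Model

There are $M$ documents of $N$ words each, over a vocabulary of size $L\ge2$. The words of document $m$ are drawn independently from column $m$ of a column-stochastic matrix $U^*\in\mathbb R^{L\times M}$. The matrix of observed word frequencies is $V$.

LDA with $H$ topics models $U^*$ by $B\Theta^\top$. The columns of $B\in\mathbb R^{L\times H}$ have independent symmetric Dirichlet($\eta$) priors, and the rows of $\Theta\in\mathbb R^{M\times H}$ have independent symmetric Dirichlet($\alpha$) priors. Let $H^*$ be the nonnegative rank of $U^*$, which is the least number of topics that represents it. We assume $H\ge H^*$.

### 2.2 Learning Methods

VB minimizes the free energy over distributions under which the topic labels are independent of $(\Theta,B)$. At a minimizer, all occurrences of a word in a document have the same label distribution. It therefore suffices to consider *allocations* $x_{lmh}\ge0$ with $\sum_hx_{lmh}=NV_{lm}$.

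A dot denotes summation over an index, and $t_h=x_{\cdot\cdot h}$ is the size of topic $h$. Optimizing the distribution of $(\Theta,B)$ leaves

$$F(x)=\sum_{l,m,h}x_{lmh}\log\frac{x_{lmh}}{NV_{lm}}+\sum_m\Xi_\alpha\big((x_{\cdot mh})_h\big)+\sum_h\Xi_\eta\big((x_{l\cdot h})_l\big),\tag{1}$$

$$\Xi_\lambda(y)=-\log\int\prod_k\theta_k^{y_k}\,\mathrm{Dir}(\theta\mid\lambda)\,d\theta .$$

Point estimation of a factor replaces the corresponding integral by a maximum. Following [9], PBA point-estimates $B$, PBB point-estimates $\Theta$, and MAP point-estimates both. A point-estimated factor must have hyperparameter at least 1, since otherwise its prior density is unbounded.

A *setting* is a method together with admissible $(\alpha,\eta)$. A *solution* is a global minimizer of $F$.

### 2.3 Number of Topics

Order the topic sizes of a solution as $t_{(1)}\ge\dots\ge t_{(H)}$, and put $t_{(H+1)}=0$. Write $\ell(y)=\log(1+y)$. A setting **keeps $k$ topics** if, for every choice of solutions,

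$$N/t_{(k)}=O_p(1)\qquad\text{and}\qquad \ell(t_{(k+1)})=o_p(\log N).$$

Exactly $k$ topics then have nonvanishing weight, so $\widehat H=k$ in the notation of [9]. We call a setting *sparse* if it keeps $H^*$ topics.

To allow for topics of intermediate size, we also use the *effective number*

$$\widetilde H=\frac1{\log N}\sum_h\ell(t_h).$$

It is always defined, and it tends to $k$ in probability when $k$ topics are kept.

## 3 Theoretical Analysis

We first reduce all four methods to one deterministic problem. We then characterize the behavior of VB and compare it with the other methods.

### 3.1 Reduced Form of the Free Energy

Assign three numbers to each setting as in Table 1, and let $\gamma=c+bL$.

**Table 1: Coefficients of the penalty.**

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| VB | $\alpha-\frac12$ | $\eta-\frac12$ | $(L-1)/2$ |
| PBA | $\alpha-\frac12$ | $\eta-1$ | $0$ |
| PBB | $\alpha-1$ | $\eta-\frac12$ | $(L-1)/2$ |
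| MAP | $\alpha-1$ | $\eta-1$ | $0$ |

For any nonnegative array $x$, define

$$D(x)=\sum_{l,m,h}x_{lmh}\log\frac{x_{lmh}\,t_h}{x_{l\cdot h}\,x_{\cdot mh}},\qquad G(x)=\sum_h\Big[\gamma\,\ell(t_h)-a\sum_m\ell(x_{\cdot mh})-b\sum_l\ell(x_{l\cdot h})\Big].$$

The first lemma is a Stirling expansion of the kind used in [9, 14]. It is proved in Appendix A.

**Lemma 1.** *Up to a term that does not depend on $x$, we have $F(x)=D(x)+G(x)+O(1)$, uniformly in $N$, $V$ and $x$.*

A *factorization* is a nonnegative array $Y$ whose $H$ slices $Y_h=(Y_{lmh})_{l,m}$ have rank at most one. Its *misfit* is

$$\delta_N(Y)=\sum_{l,m}\Big(\sqrt{Y_{lm\cdot}}-\sqrt{NU^*_{lm}}\Big)^2 .$$

A solution $x$ gives the factorization $\widehat Y_{lmh}=x_{l\cdot h}x_{\cdot mh}/t_h$, with $0/0=0$. It has the same topic sizes and the same value of $G$ as $x$. The next lemma is proved in Appendix B.

**Lemma 2.** *For each $U^*$, $H$ and setting, there are constants $\mu$ and $C$ with the following properties.*

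*(i) If $N,s\ge1$ and $\delta_N(Y)\le s$, then $G(Y)\ge\mu\log N-C\log s-C$.*

*(ii) Solutions satisfy $\delta_N(\widehat Y)=O_p(1)$ and $G(\widehat Y)=\mu\log N+O_p(1)$.*

The lemma does not assume that each count is of order $1$ or $N$. Counts of order $\sqrt N$ play a role in the proof of Theorem 2.

### 3.2 Possible Phase Diagrams of VB

The following holds for every true distribution. The proof is in Appendix C.

**Theorem 1.** *Fix $U^*$ and $H\ge H^*$.*

*(i) Every setting has $\widetilde H\ge H^*-o_p(1)$. VB is sparse at $p_0=(\frac12,\frac12)$.*

*(ii) Suppose that two settings satisfy $(a',b')=\rho\,(a,b)$ and $c'<\rho c$ for some $\rho>0$. Then*

$$\widetilde H\le\widetilde H'+O_p(1/\log N).$$

*If the second setting is sparse, so is the first.*

Taking both methods to be VB and $\rho>1$ gives monotonicity along rays.

**Corollary 1.** *The set of $(\alpha,\eta)$ at which VB is sparse contains $p_0$ and is star-shaped about $p_0$.*

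Thus each ray from $p_0$ has at most one sparsity threshold. Our main theorem, proved in Appendix D, shows that the behavior on different rays can be prescribed independently.

**Theorem 2.** *Let $\mathcal P\subset(0,\infty)^2$ be a nonempty finite set of pairs $(\alpha,\eta)$, and let $f:\mathcal P\to\{0,1,2,\dots\}$. The following are equivalent.*

*(i) There are $L,M,H$ and $U^*$ such that VB keeps $H^*+f(p)$ topics at each $p\in\mathcal P$.*

*(ii) We have $f(p_0)=0$ if $p_0\in\mathcal P$, and $f(p)\le f(p')$ whenever $p$ lies on the segment from $p_0$ to $p'$.*

*Under (ii), a single $U^*$ works for all $H\ge H^*+\max f$. It can be chosen with $\operatorname{rank}U^*=H^*$ and $\min(L,M)\ge H^*+\max f$.*

The last sentence places the examples within the assumptions of [9], where $\operatorname{rank}U^*=H^*$ and $H=\min(L,M)$.

### 3.3 Comparison with PBA, PBB, and MAP

The matrices in Theorem 2 have carefully chosen entries. When $a,b>0$, a second construction needs only a zero pattern. It also treats all four methods at once and can force every available topic to be used. The proof is in Appendix E.

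**Theorem 3.** *Take finitely many settings, of any of the four methods, with $a_j,b_j>0$ and pairwise distinct ratios $a_j/b_j$. Take integers $E\ge1$ and $f_j\in\{0,\dots,E\}$. There are $L$ and an $L\times L$ support pattern without empty columns such that, for $M=H=L$ and every $U^*$ with that support:*

- *$H^*=H-E$;*
- *setting $j$ keeps $H^*+f_j$ topics, for every $j$.*

*Almost every $U^*$ with that support has rank $H^*$.*

For example, fix $\eta>\frac12$ and any $\frac12<\alpha_1<\dots<\alpha_J$. On one true distribution, VB keeps $H^*$ topics at the odd-numbered $\alpha_j$ and all $H$ topics at the even-numbered ones.

Theorems 1 and 3 also decide when VB and MAP can be ordered under the same prior.

**Corollary 2.** *Let $\alpha,\eta>1$.*

*(i) If $\alpha=\eta$, then $\widetilde H_{\rm VB}\le\widetilde H_{\rm MAP}+o_p(1)$ for every $U^*$ and $H\ge H^*$.*

*(ii) If $\alpha\ne\eta$, there is a true distribution on which VB keeps $H^*$ topics and MAP keeps all $H=\min(L,M)$. There is another on which the roles are exchanged. In both, $H-H^*$ can be any positive integer.*

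*Proof.* The ratios $(\alpha-\frac12)/(\eta-\frac12)$ and $(\alpha-1)/(\eta-1)$ agree exactly when $\alpha=\eta$. If they agree, apply Theorem 1(ii) with $c'=0$. Otherwise apply Theorem 3. ∎

### 3.4 Discussion

The thresholds of [9] come from comparing the true factorization with those obtained by splitting its topics. The free energy also ranges over factorizations that are not splittings, and these produce the phases above. In Theorem 3, the ratio of $L$ to the largest number of documents using one true topic can be made arbitrarily large by increasing the constant $Z$ of Appendix E. All the prescribed VB settings then lie in the range that Corollary 1 of [9] classifies as sparse. That corollary therefore needs an additional hypothesis on $U^*$.

The shift by $\frac12$ observed in [1, 9] does survive. For $\alpha\ge\frac12$, VB at $(\alpha,\eta)$ and PBB at $(\alpha+\frac12,\eta)$ have the same penalty $G$. Integrating out $B$ has a second effect, namely the charge $c$ per topic, and this charge drives Theorem 1.

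The constructions borrow from nonnegative matrix factorization. Isolated factorizations are studied in [6, 8], and Vavasis [12] used them to encode discrete choices. Our Lemma 4 adapts the second-order cone argument for uniqueness in [5]. The rectangle covering bound goes back to Yannakakis [15]. Here we must also control approximate factorizations, factorizations with surplus topics, and counts of every polynomial order.

The examples are worst cases. Their $H^*$ is large and depends on the prescribed diagram, and they do not show that typical corpora behave this way. We make no claim about growing $L$ or $M$, local minimizers, or MAP with a hyperparameter below 1. Part of the comparison in [9] concerns large $M$ and $\alpha<1$.

## 4 Illustration

A small case can be solved by hand with Lemma 3 of Appendix B. Let $L=H=3$, $M=24$ and $\eta=\frac12$. Let $U^*$ have eight copies of each of the columns

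$$\tfrac16(1,2,3)^\top,\qquad\tfrac16(2,2,2)^\top,\qquad\tfrac16(3,2,1)^\top .$$

Then $H^*=2$, $b=0$ and $\gamma=1$.

For $a\le0$, three topics cost at least $3+24|a|$, with equality when each document uses one topic. With two topics, at least eight documents must use both, so the least cost is $2+32|a|$. A further topic of intermediate size only adds cost.

For $a>0$, we have $G\ge(1-24a)\sum_h\ell(t_h)$. Strictly positive factorizations attain this bound up to $O(1)$, and they exist with two and with three topics. Using Lemma 2(ii) for this range, we obtain:

| | $0<\alpha<\frac38$ | $\frac38<\alpha<\frac{13}{24}$ | $\alpha>\frac{13}{24}$ |
|---|---|---|---|
| topics kept by VB | 3 | 2 | 3 |

The upper transition is the one predicted in [9] for a strictly positive true factorization. The lower one is the threshold on the opposite ray from $p_0$.

## 5 Conclusion

For long documents and fixed dimensions, the number of topics kept by VB-LDA is minimal at $(\frac12,\frac12)$ and nondecreasing along rays from that point. On finite sets of hyperparameters, these are the only general constraints on the surplus. A sharper threshold theorem must therefore restrict the true distribution. It remains open which diagrams occur when the minimal factorization is unique or when $H^*$ is bounded in advance.

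## A Proof of Lemma 1

Uniformly in $y\ge0$, for fixed $\lambda>0$ and $u\ge0$,

$$\log\Gamma(y+\lambda)=y\log y-y+(\lambda-\tfrac12)\ell(y)+O(1),$$

$$(y+u)\log(y+u)=y\log y+u\,\ell(y)+O(1).$$

Hence, for a vector $y$ with $K$ coordinates and sum $t$,

$$\Xi_\lambda(y)=-\sum_ky_k\log\frac{y_k}{t}+A\,\ell(t)-A'\sum_k\ell(y_k)+O(1).$$

Here $(A,A')=(K\lambda-\frac12,\lambda-\frac12)$ for integration, and $(A,A')=(K(\lambda-1),\lambda-1)$ for maximization.

Substitute this into (1). For a document, $t=N$ does not depend on $x$. For a topic, $A=\gamma$. The entropy terms add up to $D(x)-N\sum_{l,m} V_{lm}\log V_{lm}$. ∎

## B Proof of Lemma 2, and a Counting Criterion

We use Miller's theorem [7]: a function of one variable that is definable in the real field with all real power functions, and is not eventually zero, is asymptotic at $+\infty$ to $AN^\mu$ for some $A\ne0$ and $\mu\in\mathbb R$.

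For real $N>0$, let $\Phi(N)=\min\{G(Y):\delta_N(Y)\le1\}$. The constraint is semialgebraic in $(N,Y)$ and defines a nonempty compact set of factorizations. The function $\exp G$ is a product of real powers of positive affine functions. So $\exp\Phi$ is definable. Since $\Phi$ is also bounded on bounded sets,

$$\Phi(N)=\mu\,\ell(N)+O(1)\qquad(N>0).$$

**(i)** If $\delta_N(Y)\le s$, then $\delta_{N/s}(Y/s)\le1$, so $G(Y/s)\ge\Phi(N/s)$. Now apply $|\ell(y)-\ell(y/s)|\le\log s$ to both sides.

**(ii)** Let $\mathrm{KL}(x\|y)=\sum(x\log(x/y)-x+y)$. Then $D(x)$ is the minimum of $\mathrm{KL}(x\|Y)$ over factorizations $Y$, attained at $Y_{lmh}=x_{l\cdot h}x_{\cdot mh}/t_h$.

Take $Y$ attaining $\Phi(N)$. On the support of $U^*$, both $Y_{lm\cdot}$ and $NV_{lm}$ equal $NU^*_{lm}+O_p(\sqrt N)$. Off the support, $V$ vanishes and $Y$ has total mass at most 1. Put $x'_{lmh}=NV_{lm}Y_{lmh}/Y_{lm\cdot}$ on the support and zero elsewhere. This allocation has $D(x')\le\mathrm{KL}(x'\|Y)=O_p(1)$ and $G(x')=G(Y)+O_p(1)$. By Lemma 1, a solution $x$ satisfies

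$$D(x)+G(x)\le\mu\log N+O_p(1).\tag{2}$$

On the other hand,

$$D(x)\ge\sum_{l,m,h}\Big(\sqrt{x_{lmh}}-\sqrt{\widehat Y_{lmh}}\Big)^2\ge\sum_{l,m}\Big(\sqrt{NV_{lm}}-\sqrt{\widehat Y_{lm\cdot}}\Big)^2,$$

so $\delta_N(\widehat Y)\le2D(x)+O_p(1)$. Combining (i) with (2) gives $D(x)\le C\log(1+D(x))+O_p(1)$. Hence $D(x)=O_p(1)$, and both claims follow. ∎

Call a deterministic sequence of factorizations, indexed by some $N\to\infty$, *admissible* if its misfit is bounded and the following limits exist:

$$\bar Y_h=\lim\frac{Y_h}N,\quad\tau_h=\lim\frac{\ell(t_h)}{\log N},\quad\beta_{lh}=\lim\frac{\ell(Y_{l\cdot h})}{\log N},\quad\sigma_{mh}=\lim\frac{\ell(Y_{\cdot mh})}{\log N}.$$

Then $\sum_h\bar Y_h=U^*$ and $\max_l\beta_{lh}=\max_m\sigma_{mh}=\tau_h\le1$. Topic $h$ is *active* if $\bar Y_h\neq0$. Its cost is

$$\mathrm{cost}_h=\gamma\tau_h-a\sum_m\sigma_{mh}-b\sum_l\beta_{lh}.$$

Lemma 2(i) gives $\sum_h\mathrm{cost}_h\ge\mu$. Call the sequence *optimal* if equality holds.

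**Lemma 3.** *Suppose every optimal sequence has exactly $k$ active topics and $\tau_h=0$ for the others. Then the setting keeps $k$ topics.*

*Proof.* Fix $A$, and consider factorizations with $\delta_N\le A$ and $|G-\mu\log N|\le A$. Every sequence of them with $N\to\infty$ has an optimal subsequence. So, uniformly over these factorizations, $t_{(k)}/N$ is eventually bounded away from zero and $\ell(t_{(k+1)})/\log N\to0$. Apply Lemma 2(ii). ∎

We record two facts about admissible sequences. If $U^*_{lm}=0$, then $Y_{l\cdot h}Y_{\cdot mh}\le\delta_N(Y)\,t_h$, and therefore

$$U^*_{lm}=0\quad\Longrightarrow\quad\beta_{lh}+\sigma_{mh}\le\tau_h.\tag{3}$$

For $0<s<\tau_h$, put $I_{hs}=\{l:\beta_{lh}>s\}$ and $J_{hs}=\{m:\sigma_{mh}>\tau_h-s\}$. By (3), $I_{hs}\times J_{hs}$ is a nonempty rectangle inside the support of $U^*$. Moreover,

$$\mathrm{cost}_h=\int_0^{\tau_h}\big(\gamma-a|J_{hs}|-b|I_{hs}|\big)\,ds.\tag{4}$$

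## C Proof of Theorem 1

Write $K=\sum_h\ell(t_h)$.

**(i)** The matrices of nonnegative rank less than $H^*$ form a closed set that excludes $U^*$. By Lemma 2(ii), there is thus $\epsilon>0$ such that $t_{(H^*)}\ge\epsilon N$ with probability tending to one. Hence

$$K=H^*\log N+\sum_{h>H^*}\ell(t_{(h)})+O_p(1).$$

This proves the lower bound. It also shows that a setting is sparse if and only if $\widetilde H\to H^*$ in probability for every choice of solutions.

At $p_0$ we have $G=cK$ with $c>0$. An exact factorization with $H^*$ topics gives $\mu\le cH^*$, so $\widetilde H\to H^*$.

**(ii)** We use the usual exchange argument for penalized minimization. Write $G=cK+P$. The term $P$ is linear in $(a,b)$, so $G'=c'K+\rho P$. Let $Y$ and $Y'$ come from solutions of the two settings. Both have misfit $O_p(1)$, so Lemma 2 gives

$$G(Y)\le G(Y')+O_p(1),\qquad G'(Y')\le G'(Y)+O_p(1).$$

Adding $\rho$ times the first inequality to the second yields

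$$(\rho c-c')\big(K(Y)-K(Y')\big)\le O_p(1).$$

Divide by $\log N$. The statement about sparsity follows from the criterion in (i). ∎

## D Proof of Theorem 2

Theorem 1 shows that (i) implies (ii). Assume (ii). We may delete $p_0$ from $\mathcal P$, by Theorem 1(i). We also add two points with $f=0$ on new rays. List the points as $p_1,\dots,p_T$. Put $E=\max(1,\max f)$, and define

$$f_{ij}=\mathbb 1\{f(p_j)\ge i\}\qquad\text{for the levels }i=1,\dots,E.$$

We build a block with exactly $T$ minimal factorizations, called states. Each level consists of many copies of such a block and one shared *gate word*. State $k$ can reproduce the gate word of level $i$ only if $f_{ik}=0$. The other states require one surplus topic, which all the copies share.

### D.1 Prices of the states

Let $\phi(y)=y$ for $y\le0$ and $\phi(y)=y/2$ for $y>0$. Put

$$\pi_j=\big(\phi(a_j),\phi(b_j)\big)/\eta_j,\qquad\omega_j=\pi_j/|\pi_j|.$$

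The map $(a,b)\mapsto(\phi(a),\phi(b))$ is a positively homogeneous bijection of the plane. Also, $\rho\mapsto\rho/(\frac12+\rho b)$ is strictly increasing while its denominator is positive. So $\omega_j=\omega_k$ exactly when $p_j$ and $p_k$ lie on the same ray from $p_0$, and $|\pi_j|$ increases along that ray.

By (ii), for each level $i$ and each direction $\omega$ that occurs, there is $\rho_{i\omega}>0$ with the following property. Among the points with $\omega_j=\omega$, we have $|\pi_j|<\rho_{i\omega}$ when $f_{ij}=0$, and $|\pi_j|>\rho_{i\omega}$ when $f_{ij}=1$. Define

$$u_{ik}=(R',R')-\big(R+f_{ik}/\rho_{i\omega_k}\big)\,\omega_k\in\mathbb R^2 .$$

For large $R$, every minimizer $k$ of $f_{ik}+\langle\pi_j,u_{ik}\rangle$ has $\omega_k=\omega_j$. Among such $k$, this expression is a constant plus $f_{ik}(1-|\pi_j|/\rho_{i\omega_j})$. Hence every minimizer has $f_{ik}=f_{ij}$. Choose $R'$ so that both coordinates $u_{ik}^{(1)},u_{ik}^{(2)}$ are always positive.

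For $o\in\{0,1\}$, set

$$\lambda_{ij}(o)=o+\min\{\langle\pi_j,u_{ik}\rangle:f_{ik}\le o\}.$$

We have shown that, for some $\kappa>0$ and all $i,j$,

$$\lambda_{ij}(1-f_{ij})\ge\lambda_{ij}(f_{ij})+\kappa.\tag{5}$$

Fix $\epsilon>0$ with $(3E+2)\epsilon<\min(\kappa,\frac14)$. Fix $\zeta\in(0,\frac12]$ with $\zeta|a_j|\le\epsilon\eta_j/2$ for all $j$. Finally, fix an integer $d\ge T$ with $E\sum_ku^{(1)}_{ik}\le\zeta d$ and $E\sum_ku^{(2)}_{ik}\le\zeta d$ for all $i$.

### D.2 A block with $T$ stable factorizations

For large $r>4d$, there are orthonormal bases $\mathcal B_k=\{v_{k1},\dots,v_{kr}\}$ of $\mathbb R^r$, $k=1,\dots,T$, such that

$$\langle\mathbf 1,v_{kh}\rangle=1,\qquad0<|\langle v_{kh},v_{k'h'}\rangle|<\frac1{2d}\quad(k\ne k').\tag{6}$$

To see this, apply to the standard basis independent uniformly random orthogonal maps that fix $\mathbf 1$. Each cross inner product has the form $1/r+(1-1/r)\psi$, where $\psi$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. It is almost surely nonzero, and $\Pr(|\psi|\ge1/(4d))\le2\exp(-(r-1)/(32d^2))$. A union bound over at most $T^2r^2$ pairs gives (6).

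Let $\mathcal C$ be the cone generated by all the $v_{kh}$. It is pointed and has $\mathbf 1=\sum_hv_{kh}$ in its interior. Say that a matrix $W$ *describes* $\mathcal C$ if its rows are nonzero and $\mathcal C=\{z:Wz\ge0\}$. Such a matrix has rank $r$ and satisfies $W\mathbf 1>0$. If $W_1$ and $W_2$ describe $\mathcal C$, each $k$ gives a nonnegative factorization

$$W_1W_2^\top=\sum_{h=1}^r(W_1v_{kh})(W_2v_{kh})^\top.\tag{7}$$

**Lemma 4.** *Let $W_1,W_2$ describe $\mathcal C$. Consider a bounded sequence of nonnegative matrices $B,\Theta$ with $r$ columns such that $B\Theta^\top=W_1W_2^\top+O(\xi)$, where $\xi\to0$. Along a subsequence, and after reordering the columns, there is $k$ such that column $h$ satisfies*

$$B_h=s_hW_1v_{kh}+O(\xi),\qquad\Theta_h=s'_hW_2v_{kh}+O(\xi),$$

*with $s_h,s_h'$ bounded away from $0$ and $\infty$.*

*Proof.* The matrix $W_1W_2^\top$ has rank $r$, so the smallest singular values of $B$ and $\Theta$ are eventually bounded below. Multiplying by $\Theta(\Theta^\top\Theta)^{-1}$ gives $B=W_1Z+O(\xi)$ with $Z$ bounded. Likewise $\Theta=W_2Z'+O(\xi)$. Adding $O(\xi)\mathbf 1$ to the columns $z_h,z'_h$ of $Z,Z'$, we may assume that they lie in $\mathcal C$. Since $W_1$ and $W_2$ are injective, $ZZ'^\top=I+O(\xi)$.

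Write $z_h=\sum_vc_{hv}v$ and $z'_h=\sum_vc'_{hv}v$ with nonnegative coefficients, where $v$ ranges over the generators. As $\mathbf 1^\top I\mathbf 1=\operatorname{tr}I$,

$$\sum_h\sum_{v\ne v'}c_{hv}c'_{hv'}\big(1-\langle v,v'\rangle\big)=\mathbf 1^\top ZZ'^\top\mathbf 1-\operatorname{tr}(ZZ'^\top)=O(\xi).$$

Each factor $1-\langle v,v'\rangle$ is at least $\frac12$, so $c_{hv}c'_{hv'}=O(\xi)$ whenever $v\ne v'$.

The largest coefficients of $z_h$ and of $z_h'$ are bounded below. They must therefore belong to the same generator $v(h)$, and all other coefficients are $O(\xi)$. Finally, $Z'^\top Z=I+O(\xi)$ forces the $v(h)$ to be orthogonal for small $\xi$, because there are finitely many generators. By (6), they form one of the bases. ∎

### D.3 The true distribution

Define the *probes* and *gates*

$$w_k=\mathbf 1-\sum_{h\le d}v_{kh},\qquad g_i=\mathbf 1-2\sum_{k:f_{ik}=1}v_{k1}.$$

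By (6), they have the following properties.

- In the basis $\mathcal B_k$, the probe $w_k$ has $d$ coordinates equal to 0 and the rest equal to 1. In every other basis its coordinates are positive.
- If $f_{ik}=0$, all coordinates of $g_i$ in $\mathcal B_k$ are positive. If $f_{ik}=1$, then $\langle g_i,v_{k1}\rangle<0$.

In particular, all probes and gates lie in the interior of $\mathcal C$.

Fix $W$ describing $\mathcal C$, and let $n$ be a large integer. For each level $i$, form two matrices that also describe $\mathcal C$:

- $W_i$ has $n$ rows. They are the rows of $W$, then $\lfloor Enu^{(2)}_{ik}/d\rfloor$ copies of each $w_k^\top$, and copies of $\mathbf 1^\top$ for the remainder.
- $W'_i$ has $M_i$ rows. They are the rows of $W$ and $\lfloor Enu^{(1)}_{ik}/d\rfloor$ copies of each $w_k^\top$.

Each matrix contains at most $\zeta n$ probes. Take the block diagonal matrix with $n$ blocks $W_iW_i'^\top$ for each level $i$. Append one gate word per level. Its row equals $(W'_ig_i)^\top$ on each block of level $i$ and is zero elsewhere. Rescale the rows of the $W'_i$ so that all columns sum to one, and call the result $U^*$.

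Within a block, the probe rows, the probe columns and the gate entries are strictly positive.

The blocks show that $\operatorname{rank}U^*\ge Enr$. Conversely, use (7) with a state $k$ such that $f_{ik}=0$, and give topic $h$ the gate entry $\langle g_i,v_{kh}\rangle$. This reproduces $U^*$, so

$$H^*=\operatorname{rank}U^*=Enr.$$

Also $L=En^2+E$ and, for large $n$, $En(r+1)\le M\le(\zeta+o(1))L$. Thus $\min(L,M)\ge H^*+E$.

### D.4 Upper bound on the cost

Fix $p_j$ and $H\ge H^*+f(p_j)$. In the estimates of costs below, $O(\cdot)$ refers to $n\to\infty$, with constants independent of $H$. Note that $\gamma=En^2\eta_j+O(1)$.

A rectangle in the support has at most $n+1$ words and $M$ documents. By (4) and the choice of $\zeta$, for large $n$ every topic of an admissible sequence satisfies

$$(1-\epsilon)\gamma\tau_h\le\mathrm{cost}_h\le(1+\epsilon)\gamma\tau_h.\tag{8}$$

At level $i$, choose a state $k$ that attains $\lambda_{ij}(f_{ij})$, and use (7), multiplied by $N$, in all blocks. If $f_{ij}=0$, these topics also reproduce the gate word. If $f_{ij}=1$, give the gate word a topic of its own.

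If $b>0$, replace the zero probe entries of $W_iv_{kh}$ by $N^{-1/2}$. If $a>0$, do the same in $W'_iv_{kh}$. These changes affect only cells where $U^*$ is positive, and by at most a constant times $\sqrt N$. So the misfit stays bounded.

If all exponents within a block were 1, its $r$ topics would cost $\Lambda_i=r(\gamma-aM_i-bn)$. Each zero probe entry adds $\phi(a)$ for a document and $\phi(b)$ for a word. The rows of $W$ and the gate word change the total by $O(1)$. The block therefore costs

$$\Lambda_i+En\eta_j\langle\pi_j,u_{ik}\rangle+O(1).\tag{9}$$

With $\Lambda=n\sum_i\Lambda_i$, summing (9) and applying (8) to the gate topics gives

$$\mu\le\Lambda+\gamma\sum_i\lambda_{ij}(f_{ij})+E\epsilon\gamma+O(n).\tag{10}$$

### D.5 Lower bound on the cost

Take an optimal sequence. Say that topic $h$ is *attached* to a block if $\beta_{lh}+\sigma_{mh}-\tau_h>\frac12$ for some word $l$ and document $m$ of the block. Gate words belong to no block. We use three facts.

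- An attached topic has $\tau_h>\frac12$.
- No topic is attached to two blocks. Otherwise, adding the two defining inequalities contradicts (3) for the two off-block cells.
- A topic that is not attached to a block contributes at most $N^{1/2+o(1)}$ to each of its cells as $N\to\infty$.

Each block has rank $r$, so at least $r$ topics have a nonzero limit on it. Choose $r$ of them as its *core*. They are attached to it and, by (3), have exponent zero on all words and documents outside the block and its gate word. Call the topics that are in no core *extra*, and put

$$X=\sum_{h\text{ extra}}\tau_h.$$

Call a block *clean* if no extra topic is attached to it. At most $2X$ blocks are not clean.

**Cost of the cores.** In a clean block, apply Lemma 4 to the core, with $B=(Y_{l\cdot h}/t_h)$, $\Theta=(Y_{\cdot mh}/N)$ and $\xi=N^{-1/2+o(1)}$. This assigns a state $k$ to the block. Positive entries of the vectors in (7) have exponent 1, and zero entries have exponent in $[0,\frac12]$. Since $y(1-\sigma)\ge\phi(y)$ for $\sigma\in[0,\frac12]$, the core costs at least (9).

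In a block that is not clean, the core costs at least $r\gamma-O(n)$. This is within $O(n)$ of (9) for every state.

**Gate topics.** Let $o_i=1$ if some clean block of level $i$ has a state $k$ with $f_{ik}=1$, and let $o_i=0$ otherwise. Suppose $o_i=1$, and consider such a block.

Its core contributes to the gate row a nonnegative combination of the vectors $W'_iv_{kh}$. This cannot equal $W'_ig_i$, because $W_i'$ is injective and $\langle g_i,v_{k1}\rangle<0$. Hence another topic has a positive limit at the gate word and some document of the block.

That limit has rank one, so it is supported on words that occur in this document. It vanishes on the words of the block, since only the core is attached to the block. It is therefore supported on the gate word alone. So this topic is active and extra, and different levels give different topics. With $|o|=\sum_io_i$, we get $X\ge|o|$.

**Conclusion.** Adding the costs of the cores and using (8) for the extra topics gives

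$$\mu\ge\Lambda+\gamma\sum_i\big(\lambda_{ij}(o_i)-o_i\big)+(1-\epsilon)\gamma X-O(n)(1+X).$$

Fix $n$ so large that the $O(n)$ terms here and in (10) are at most $\epsilon\gamma$, for every $j$. Comparing the two bounds,

$$\sum_i\big(\lambda_{ij}(o_i)-\lambda_{ij}(f_{ij})\big)+(1-2\epsilon)\big(X-|o|\big)\le(3E+2)\epsilon.$$

By (5) and the choice of $\epsilon$, we obtain $o_i=f_{ij}$ for all $i$, and $X-|o|<\frac12$.

Every extra topic other than the $|o|$ gate topics thus has size $o(\sqrt N)$. Deleting these topics keeps the misfit bounded and, by (8), lowers the cost by at least $(1-\epsilon)\gamma(X-|o|)$. Optimality forces $X=|o|$.

Exactly $H^*+|o|=H^*+f(p_j)$ topics are therefore active, and the others have $\tau_h=0$. Lemma 3 completes the proof. ∎

## E Proof of Theorem 3

### E.1 Reduction to vertex covers

Regard the support of $U^*$ as a bipartite graph on words and documents. Give a word $v$ the *price* $\gamma-b-a\deg v$, and a document $v$ the price $\gamma-a-b\deg v$.

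**Lemma 5.** *Suppose that the graph has no 4-cycle and no isolated vertex.*

*(i) $H^*$ is the minimum size of a vertex cover. Almost every $U^*$ with this support has rank $H^*$.*

*(ii) If $a,b>0$, all prices are positive, and every cheapest vertex cover has size $k\le H$, then the setting keeps $k$ topics.*

*Proof.* Every rectangle in the support has a side of size one, so it lies in the star of a vertex. Conversely, a vertex cover gives an exact factorization with one full star per vertex: divide each entry equally among its endpoints in the cover. This identifies $H^*$. By König's theorem there is a matching of size $H^*$, and the corresponding minor is a nonzero polynomial in the entries. Normalizing columns does not change the rank, so (i) follows.

Let $\mu_0$ be the least price of a cover. The factorization just described gives $\mu\le\mu_0$.

Take an optimal sequence and $s\in(0,1)$. The rectangles $I_{hs}\times J_{hs}$ of the active topics cover the support. Each lies in the star of a vertex whose price is at most the integrand in (4). These vertices form a cover, so the active topics cost at least $\mu_0$. Any other topic with $\tau_h>0$ has positive cost, so there is none. Equality also forces, for almost every $s$, that the vertices are distinct and form a cheapest cover. Hence exactly $k$ topics are active. Apply Lemma 3. ∎

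### E.2 The graph

Order the settings by decreasing $a_j/b_j$. By adding auxiliary settings, we may assume that $f_1=f_J=E$ and that some $f_j=0$. For $j<J$, choose positive integers $p_j,q_j$ with

$$a_{j+1}/b_{j+1}<q_j/p_j<a_j/b_j.\tag{11}$$

Form a list of $T$ positions, divided into stages $j=1,\dots,J-1$. Stage $j$ consists of an *entry* position, then $|f_{j+1}-f_j|$ middle positions, then an *exit* position. The middle positions are *up* if $f_{j+1}>f_j$ and *down* otherwise. There are equally many up and down positions in total.

Choose an integer $Z>T$ with $b_jZ\ge2(a_j+b_j)$ for all $j$. Then choose a large integer $R$, and then a large prime $\nu$. Put $n=\nu^2$. For each point of the plane $\mathbb F_\nu^2$, take a copy of the path

$$w_1-d_1-w_2-d_2-\cdots-w_T-d_T,$$

where the $w_i$ are words and the $d_i$ are documents. Add vertices for each position $i$ as follows.

- **Entry of stage $j$.** Choose $Rp_j$ directions in the plane. For each line with one of these directions, add a *hub* document adjacent to the copies of $w_i$ on that line.
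- **Exit of stage $j$.** Do the same with $Rq_j$ directions, using hub words adjacent to copies of $d_i$.
- **Up.** Add a *gate* document adjacent to all copies of $w_i$.
- **Down.** Add a gate word adjacent to all copies of $d_i$.

Attach a private leaf to every hub. The numbers of words and documents are now equal, and both are $Tn+O(\nu)$. Add isolated edges until $L=M=Zn$.

A 4-cycle would contain a hub or a gate. Its two neighbors on the cycle would be copies of the same path vertex in different paths. Two such copies have at most one common neighbor, because two points determine one line. So there is no 4-cycle.

For large $\nu$ all degrees are at most $n$. In every setting, $bZn\le\gamma\le(b+\frac12)Zn$, so all prices lie in $[\gamma/2,\gamma]$.

### E.3 The cheapest covers

Fix setting $j$ and a cheapest cover. A hub is cheaper than its leaf, so the cover contains all hubs and none of their leaves. It contains one end of each isolated edge. Once its gates are fixed, the $n$ paths pose identical, independent problems, so they all have the same price.

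Path vertices have price $\gamma-O(1)$ as $\nu\to\infty$. Suppose one path used more than $T$ vertices. Switching all paths to $\{w_1,\dots,w_T\}$ and adding all gates would then save at least $n(\gamma-O(1))-T\gamma>0$. So each path uses one of its covers of size $T$, which are

$$\{d_1,\dots,d_z,w_{z+1},\dots,w_T\},\qquad z\in\{0,\dots,T\}.$$

Copying the choice of one path to all the others changes neither the price nor the size. We may thus assume a common $z$. The gates used are then exactly the up gates at positions $i\le z$ and the down gates at positions $i>z$. The size of the cover is

$$L+\#\{\text{up positions}\le z\}-\#\{\text{down positions}\le z\}.\tag{12}$$

Replacing a copy of $w_i$ by $d_i$ changes the price by $a(\deg w_i-1)-b(\deg d_i-1)$. The gates cost at most $T\gamma$ in total. Up to a term independent of $z$, the cover with parameter $z$ therefore has price

$$n\big(R\,\Psi(z)+O(1)\big),$$

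where the $O(1)$ is uniform in $R$ and $\nu$. The function $\Psi$ starts at $\Psi(0)=0$. It rises by $a_jp_k$ at the entry of stage $k$, falls by $b_jq_k$ at the exit, and is otherwise constant.

Inside a stage, $\Psi$ exceeds its value at the start of the stage. By (11), the net change over stage $k$ is negative for $k<j$ and positive for $k\ge j$. So the unique minimizer of $\Psi$ is the end of stage $j-1$, read as $z=0$ when $j=1$. For large $R$, this is the parameter of our cheapest cover. By (12), its size is $L-E+f_j\le H$.

Finally, give every vertex the price 1. Leaves can be replaced by their hubs at no cost, and the same reduction applies because $n>T$. The minimum size of a cover is thus the minimum of (12), which is $L-E$. Lemma 5 now gives $H^*=L-E$, the statement about rank, and that setting $j$ keeps $H^*+f_j$ topics. ∎
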